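# A Square-Root Law for the Memory of Sampled Secondary Defense Strategies of AC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary defense strategy of Wang, Rajabinezhad and Zuo keeps $\gamma$ extra states at each inverter to counter input attacks with a bounded $\gamma$-th derivative. This paper determines how many states are needed. We study the sampled setpoint model with constant references. We allow every strategy with continuous update maps, including centralized, nonlinear and time-varying ones with arbitrarily large gains. For a bounded containment error, the least memory is exactly $\gamma$ states per inverter. If the error after $k$ samples may be $O(k^\alpha)$, the least memory per inverter lies between
$$\gamma-\sqrt{2\alpha\gamma}\qquad\text{and}\qquad\gamma-\sqrt{2\alpha\gamma}+3\alpha+\tfrac72 .$$
With uniformly Lipschitz maps it is exactly $\max\{\gamma-\lfloor\alpha\rfloor,0\}$. Thus removing $r$ states per inverter costs the growth exponent $r$ at bounded gain, but only $(1+o(1))r^2/(2\gamma)$ with growing gains when $1\ll r\ll\gamma$. The lower bound combines Gromov's waist inequality with an attack that rounds the measurements. The upper bound is attained by a fully distributed linear strategy that writes the missing derivatives, digit by digit, into the attacked setpoint itself.

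**Index Terms.** Containment, controller order, internal model principle, microgrids, unbounded attacks.

## I. Introduction

Secondary control of an AC microgrid adjusts the frequency and voltage setpoints of droop-controlled inverters. Each setpoint is the integral of a command, so false data added to that command accumulate in the setpoint. An attack-resilient strategy has to cancel the injection even when it grows without bound.

Wang, Rajabinezhad and Zuo [1] considered injections whose $\gamma$-th derivative is bounded, where earlier designs such as [2] assumed $\gamma=1$. They report uniform ultimate boundedness (UUB) in continuous time, with an adaptive gain generated by $\gamma$ integrators per inverter and control loop. The slope of their feedback grows without bound. Later work [3] addresses exponentially growing injections. The design in [1] thus uses both memory and growing gain. We ask how much of the memory can be removed from a sampled strategy when the gain is unrestricted.

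The closest earlier results concern the internal model principle. For exact asymptotic regulation, a controller must contain a model of the disturbance [4]–[6]. Minimal orders of exact regulators are studied in [7], [8], and limits on the robustness of smooth finite-dimensional regulators in [9]. For a family of linear distributed integral controllers, Chen [10] shows that an insufficient order leaves a persistent or polynomially growing error, and selects the order online. To our knowledge, no earlier bound covers all nonlinear time-varying controllers when the error only has to stay bounded or grow slowly.

This class behaves differently, because a controller with large gains can leave a small signal in the plant and read it back later. Signalling through the plant goes back to Witsenhausen [11], and time-varying gains are known to overcome other limitations of time-invariant control [12]. The contributions of this paper, all for the sampled model of Section III, are as follows.

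- **A lower bound.** If a strategy with continuous maps lacks $\rho>0$ states per inverter on average, one smooth admissible attack forces errors of order at least $k^{\rho(\rho+1)/(2\gamma+2)}$ at infinitely many times $k$. Pooling memory across the network does not avoid this.
- **A nearly matching design.** A fully distributed linear time-varying strategy achieves error $O(k^\alpha)$ with at most $3\alpha+7/2$ states per inverter above the lower bound. Its gains depend on neither the graph nor the attack amplitude.
- **A separation from bounded gains.** Uniformly Lipschitz strategies save at most $\lfloor\alpha\rfloor$ states per inverter. Growing gains save $\sqrt{2\alpha\gamma}-O(1+\alpha)$.

The proofs do not rely on the stability theorem of [1]. Topological lower bounds for continuous encodings are standard in nonlinear approximation [13], and our bounded-gain comparison follows that method. The main lower bound uses Gromov's waist inequality [14], [15] and a trajectory count similar to those in data-rate theorems [16].

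Section II collects preliminaries. Section III gives the model, and Section IV formulates the problem. Section V proves the lower bounds. Section VI presents the design and the square-root law. Section VII gives two case studies, and Section VIII concludes.

## II. Preliminaries on Graph Theory, Waists and Notations

The inverters form the set $\mathscr F=\{1,\dots,N\}$, and the leaders form $\mathscr L=\{N+1,N+2\}$. The communication weights are $a_{ij}\ge0$ with $a_{ii}=0$, and the pinning gains are $g_{il}\ge0$. We write $\|\cdot\|$ for the maximum norm and $\nabla v(k)=v(k)-v(k-1)$. The positive constants $c$ and $C$ may change from line to line. A *fiber* of a map is the preimage of a point. The standard Gaussian measure on $\mathbb R^Q$ is $\mu_Q$, and the Euclidean unit ball is $\mathbb B^Q$.

**Lemma 1** ([14]; see [15, Theorem 1.1]). *Let $1\le M\le Q$, and let $f:\mathbb R^Q\to\mathbb R^M$ be continuous. Then $f$ has a fiber $Y$ such that $\mu_Q(Y+\varepsilon\mathbb B^Q)\ge\mu_M(\varepsilon\mathbb B^M)$ for all $\varepsilon>0$.*

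We need the following consequence.

**Lemma 2.** *Let $0\le M<Q$, $D=Q-M$ and $1\ge s_1\ge\dots\ge s_Q>0$. Let $f:[-1,1]^Q\to\mathbb R^M$ be continuous. Suppose each fiber of $f$ can be covered by $K$ axis-parallel boxes with sides $s_1,\dots,s_Q$. Then $Ks_1\cdots s_D\ge c$, where $c$ depends only on $Q$.*

**Proof.** For $M=0$, compare volumes. Otherwise, let $\Phi:\mathbb R^Q\to(-1,1)^Q$ apply $t\mapsto2\mu_1((-\infty,t])-1$ to each coordinate. This map is 1-Lipschitz and sends $\mu_Q$ to the uniform probability measure on the cube.

Let $Y$ be the fiber of $f\circ\Phi$ given by Lemma 1, and take $\varepsilon=s_D$. The set $\Phi(Y+\varepsilon\mathbb B^Q)$ is covered by $K$ boxes with sides $s_p+2\varepsilon$. Hence
$$c\,\varepsilon^M\le\mu_M(\varepsilon\mathbb B^M)\le K\prod_{p=1}^Q(s_p+2\varepsilon)\le3^QK\,s_1\cdots s_D\,\varepsilon^M .\qquad\blacksquare$$

## III. Sampled Cooperative Secondary Control of AC Microgrids

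The droop laws are $\omega_i=\omega_{n_i}-m_{P_i}P_i$ and $v_{odi}=V_{n_i}-n_{Q_i}Q_i$. The two secondary loops have the same form, so let $x_i$ denote either setpoint, $\omega_{n_i}$ or $V_{n_i}$. In [1] it obeys $\dot x_i=u_i+\Delta_i$, where $u_i$ is the command and $\Delta_i$ is the attack.

We consider the digital implementation. The command is corrupted sample by sample, the integration is a sum, and the setpoint is held between updates. With the sampling period as the time unit,
$$x_i(k+1)=x_i(k)+u_i(k)+\Delta_i(k+1),\qquad k\ge0. \tag{1}$$
An injection is indexed by the time at which it appears in the setpoint. As in the stability analysis of [1], the leader values $x_l$, $l\in\mathscr L$, are treated as constants. Power-flow dynamics are not modeled.

**Assumption 1.** Every inverter can be reached from some leader by a directed path.

Define the local average
$$\mathcal C_i(x)=\frac{\sum_{j\in\mathscr F}a_{ij}x_j+\sum_{l\in\mathscr L}g_{il}x_l}{\sum_{j\in\mathscr F}a_{ij}+\sum_{l\in\mathscr L}g_{il}} .$$
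The linear part $W$ of the affine map $\mathcal C:\mathbb R^N\to\mathbb R^N$ is substochastic. By Assumption 1, every row sum of $W^N$ is less than one. So $W$ is Schur stable, and $\mathcal C$ has a unique fixed point $x^*$, the containment target.

The containment error is $e=x-x^*$. The conventional protocol $u=\mathcal C(x)-x$ gives $e(k+1)=We(k)+\Delta(k+1)$, so an unbounded attack produces an unbounded error.

## IV. Problem Formulation

Fix an integer $\gamma\ge1$ and a number $\kappa>0$. An attack is *admissible* if it satisfies the following condition from [1].

**Assumption 2.** For each $i\in\mathscr F$, $\Delta_i\in C^\gamma[0,\infty)$ and $|\Delta_i^{(\gamma)}|\le\kappa$.

**Definition 1 (Defense Strategy).** A strategy with memory $M$ is a system
$$z(k+1)=F_k(z(k),x(k)),\qquad u(k)=G_k(z(k),x(k)), \tag{2}$$
where $z(k)\in\mathbb R^M$, the initial state $z(0)$ is given, and all maps $F_k,G_k$ are continuous.

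Here $M$ counts the states of one control loop over the whole network, apart from the setpoints. The clock $k$ is free. The maps may be centralized and may depend on $\gamma$, $\kappa$, the graph and the leader values.

**Definition 2 (Minimum-memory Defense Problem).** A strategy *achieves rate* $\alpha\ge0$ if $\|e(k)\|=O(k^\alpha)$ for every $x(0)$ and every admissible attack. The implied constant may depend on both. The problem is to find $M^*(\alpha)$, the least memory that achieves rate $\alpha$.

Rate zero means a bounded error, which UUB requires. Positive rates measure how quickly a defense with too little memory degrades.

**Remark 1.** Sampling and continuity are both needed to make the question meaningful. In ideal continuous time, the memoryless law $u=-(1+t)^\gamma e$ keeps the error bounded. Without continuity, one exact real number can encode any finite list of real numbers. Finite-state strategies with arbitrary maps are treated in Remark 2.

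## V. Memory Lower Bounds for Attack-resilient Defense Strategies

### A. Attack Bursts

Fix a smooth function $\psi$ that is supported in $(1/2,3)$ and equals one on $[1,2]$. For an integer $T\ge\gamma$ and $\xi=(\xi_{ij})\in[-1,1]^{N\gamma}$, define
$$B_i^\xi(t)=\epsilon_0\,\psi(t/T)\sum_{j=1}^{\gamma}\xi_{ij}\,T^j(t-T)^{\gamma-j}. \tag{3}$$
Each term is $\epsilon_0\xi_{ij}T^\gamma$ times a fixed smooth function of $t/T$. We can therefore choose $\epsilon_0>0$, independent of $T$ and $\xi$, so that $|(B_i^\xi)^{(\gamma)}|\le\kappa/2$.

Let $1\le q\le\gamma$, and suppose $\xi$ and $\xi'$ differ only in coordinates with $j>\gamma-q$. On $[T,2T]$, the difference $B_i^\xi-B_i^{\xi'}$ is a polynomial in $t-T$ of degree less than $q$. Its coefficients are fixed linear combinations of its values at $T+1,\dots,T+q$. Hence
$$|\xi_{ij}-\xi'_{ij}|\le C\,T^{-j}\max_{T<k\le T+q}\|B^\xi(k)-B^{\xi'}(k)\| . \tag{4}$$

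Both lower bounds establish the following property, for a suitable exponent $\alpha_0$.

**(P)** Let $\Delta^0$ be a smooth, compactly supported admissible attack. For every large $T$, there is a smooth admissible signal supported in $(T/2,3T)$ whose addition to $\Delta^0$ forces $\|e(k)\|\ge cT^{\alpha_0}$ at some $k\in[T,2T]$. The constant $c$ is independent of $\Delta^0$ and $T$.

Start from $\Delta^0=0$ and apply (P) repeatedly, at times satisfying $T_{l+1}>6T_l$. The added signals have disjoint supports, and later ones do not change earlier errors. Their sum is a single smooth admissible attack with
$$\limsup_{k\to\infty}\|e(k)\|/k^{\alpha_0}>0 . \tag{5}$$

### B. Strategies with Unrestricted Gains

**Theorem 1.** *Under Assumptions 1 and 2, consider any strategy (2) with $M<N\gamma$ and any $x(0)$. Put $\rho=\gamma-M/N$. Then some smooth admissible attack yields (5) with*
$$\alpha_0=\frac{\rho(\rho+1)}{2(\gamma+1)} .$$

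**Proof.** We verify (P). Take $T$ so large that $\Delta^0$ vanishes for $t\ge T/2$.

*Step 1: rounding the measurements.* Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$. Let $\delta=\kappa/\max|\varphi^{(\gamma)}|$. For each $\xi$, apply the attack
$$\Delta^\xi(t)=\Delta^0(t)+B^\xi(t)+\sum_{k=T}^{T+\gamma}\eta_k\,\varphi(t-k).$$
Choose the vectors $\eta_T,\dots,\eta_{T+\gamma}$ successively, with $\|\eta_k\|\le\delta/2$, so that $x(k)\in\delta\mathbb Z^N$. This is possible because $\eta_k$ is added directly to $x(k)$ in (1) and affects no earlier sample. The last sum has $\gamma$-th derivative at most $\kappa/2$ in norm, so $\Delta^\xi$ is admissible.

Let $R$ be the supremum of $\|e(k)\|$ over all $\xi$ and all $k\in\{T,\dots,T+\gamma\}$. If $R=\infty$, there is nothing to prove. Otherwise the *record* $(x(T),\dots,x(T+\gamma))$ takes at most
$$K=(2R/\delta+1)^{N(\gamma+1)}$$
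values.

*Step 2: covering the fibers.* Define $f(\xi)=z(T)$. This state depends only on attack samples before time $T$, so it does not involve the vectors $\eta_k$. Hence $f:[-1,1]^{N\gamma}\to\mathbb R^M$ is continuous.

Suppose $\xi$ and $\xi'$ have the same value of $f$ and the same record. By (2) and induction, they produce the same $z(k)$ and $u(k)$ for $T\le k\le T+\gamma$. By (1), the attacks $\Delta^\xi$ and $\Delta^{\xi'}$ agree at $T+1,\dots,T+\gamma$. At these times $B^\xi$ and $B^{\xi'}$ therefore differ by at most $\delta$. Now (4), with $q=\gamma$, gives
$$|\xi_{ij}-\xi'_{ij}|\le C_1T^{-j},$$
where $C_1$ is independent of $T$, $\Delta^0$ and the strategy. So each fiber of $f$ is covered by at most $K$ boxes whose side in coordinate $(i,j)$ is $C_1T^{-j}$.

*Step 3: applying the waist inequality.* In decreasing order, the sides are $s_p=C_1T^{-\lceil p/N\rceil}$ for $1\le p\le N\gamma$. They are at most one when $T\ge C_1$. Lemma 2, with $D=N\gamma-M=N\rho$, gives
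$$K\ge c\,T^\sigma,\qquad\sigma=\sum_{p=1}^{N\rho}\lceil p/N\rceil .$$
Write $\rho=d+\vartheta$, with $d$ an integer and $0\le\vartheta<1$. Then
$$\frac\sigma N=\frac{d(d+1)}2+\vartheta(d+1)=\frac{\rho(\rho+1)}2+\frac{\vartheta(1-\vartheta)}2\ge\frac{\rho(\rho+1)}2 .$$
It follows that $2R/\delta+1\ge cT^{\alpha_0}$. Since $\alpha_0>0$, we have $R\ge cT^{\alpha_0}$ for large $T$, after decreasing $c$. Some $\xi$ produces an error of at least $R/2$, which proves (P). $\blacksquare$

**Remark 2.** Suppose instead that $z(k)$ lies in a finite set $Z_k$ and the maps are arbitrary. In Step 2, the whole cube is then covered by $|Z_T|K$ boxes. Comparing volumes gives $|Z_T|K\ge cT^{N\gamma(\gamma+1)/2}$. Placing the bursts at times where $|Z_T|$ is small shows that rate $\alpha$ requires
$$\liminf_{k\to\infty}\frac{\log|Z_k|}{\log k}\ge N(\gamma+1)\Big(\frac\gamma2-\alpha\Big).$$

### C. Strategies with Bounded Gains

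For comparison, consider the standard extrapolating strategy
$$u_i(k)=\mathcal C_i(x(k))-x_i(k)-\sum_{p=1}^q(-1)^{p+1}\binom qp\Delta_i(k+1-p). \tag{6}$$
For $q\ge1$, inverter $i$ stores $x_i(k-1)+u_i(k-1)$, from which it recovers $\Delta_i(k)$ by (1). It also stores the preceding $q-1$ attack values. This takes $q$ states, and they hold the correct values once $k\ge q$. For $q=0$, (6) is the conventional protocol.

**Theorem 2.** *Under Assumptions 1 and 2, consider strategies whose maps $F_k,G_k$ are globally Lipschitz with a constant independent of $k$. The least memory that achieves rate $\alpha$ in this class is $Nq$, where $q=\max\{\gamma-\lfloor\alpha\rfloor,0\}$. It is attained by (6).*

**Proof.** Under (6), $e(k+1)=We(k)+\nabla^q\Delta(k+1)$ for $k\ge q$. Since $\nabla^q\Delta(k)=O(k^{\gamma-q})$ and $W$ is Schur stable, rate $\alpha$ is achieved.

Conversely, let $q\ge1$ and $M<Nq$. Use the attacks $\Delta^0+B^\xi$ with $\xi_{ij}=0$ for $j\le\gamma-q$. Let the other coordinates range over the boundary of $[-1,1]^{Nq}$. By the Borsuk–Ulam theorem, a continuous map from this boundary to $\mathbb R^M$ takes equal values at some antipodal pair. So some $\xi$ and $-\xi$ give the same $z(T)$.

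Let $R$ be the largest error of these two trajectories on $[T,T+q]$. Their setpoints differ there by at most $2R$. By the Lipschitz property and induction, their states and commands differ by at most $CR$. By (1), so do their attacks at $T+1,\dots,T+q$.

Some coordinate with $j\ge\lfloor\alpha\rfloor+1$ has $|\xi_{ij}|=1$, so (4) gives $R\ge cT^{\lfloor\alpha\rfloor+1}$. This is (P) with $\alpha_0=\lfloor\alpha\rfloor+1>\alpha$. $\blacksquare$

## VI. Fully Distributed Reduced-memory Defense Strategies Design

Theorem 1 suggests a design. If $r$ states are removed, the attack derivatives left unstored have sizes up to $k,k^2,\dots,k^r$. Written in base $k^\alpha$, they have about $r(r+1)/(2\alpha)$ digits in total. One setpoint sample can carry one digit within the error budget. The remaining states can serve both as integrators and as a decoder for the last $\gamma-r+1$ samples. This leads to $r^2\approx2\alpha\gamma$.

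### A. The Protocol

Let $n\ge1$. Let $S=(S_{kl})_{k,l\ge1}$ be a lower triangular matrix with unit diagonal such that
$$S_{kl}=0\quad\text{for }k-l>n+1 . \tag{7}$$
Put $\lambda_p=(-1)^{p+1}\binom np$, so that $\lambda_{n+1}=0$. For $0\le p\le n$, define the gains
$$\beta_p(0)=0,\qquad\beta_p(k)=S_{k+p+1,\,k}+\lambda_{p+1}\quad(k\ge1).$$
Inverter $i$ runs
$$\left\{\begin{aligned}
\hat x_i(k+1)&=\mathcal C_i(\hat x(k)),\qquad y_i(k)=x_i(k)-\hat x_i(k),\\
\Lambda_i(k+1)&=z_{i,1}(k)+\beta_0(k)\,y_i(k),\\
z_{i,p}(k+1)&=z_{i,p+1}(k)+\lambda_p\Lambda_i(k+1)+\beta_p(k)\,y_i(k),\quad1\le p\le n,\\
u_i(k)&=\mathcal C_i(\hat x(k))-x_i(k)-\Lambda_i(k+1),
\end{aligned}\right. \tag{8}$$
with $z_{i,n+1}\equiv0$ and $z_{i,p}(0)=0$.

There are $n+1$ states per inverter, namely $\hat x_i$ and $z_{i,1},\dots,z_{i,n}$. The compensation $\Lambda_i(k+1)$ is computed at time $k$ and is not stored. Only $\hat x_i$ is sent to neighbors, and $\hat x(k)\to x^*$ exponentially.

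In the rest of this section we drop the index $i$. We regard $y$, $\Lambda$ and $\Delta$ as sequences indexed by $k\ge1$, extended by zero to $k\le0$. This is consistent with (8), which does not use $y(0)$.

**Lemma 3.** *If (7) holds, the closed loop (1), (8) satisfies $Sy=\nabla^n\Delta$.*

**Proof.** Substituting $u$ into (1) gives $y=\Delta-\Lambda$. Eliminating $z_1,\dots,z_n$ from (8) gives
$$\Lambda(k+1)-\sum_{p=1}^n\lambda_p\Lambda(k+1-p)=\sum_{p=0}^n\big(S_{k+1,\,k-p}+\lambda_{p+1}\big)\,y(k-p),$$
where terms with $k-p\le0$ are zero. The left side is $\nabla^n\Lambda(k+1)$. By (7), the right side is $(Sy-\nabla^ny)(k+1)$. Thus $Sy=\nabla^n(\Lambda+y)=\nabla^n\Delta$. $\blacksquare$

### B. The Gain Schedule

Fix $\alpha>0$ and an integer $r\ge1$. Set
$$\ell_j=\Big\lceil\frac{r-j}\alpha\Big\rceil\quad(0\le j<r),\qquad m=r+\sum_{j=0}^{r-1}\ell_j .$$
Divide the times $k\ge1$ into cycles $s=1,2,\dots$ of length $m$. Cycle $s$ starts with $r$ *refresh steps*, the last of which is $k_s=(s-1)m+r$. These are followed by *segments* $0,1,\dots,r-1$, in that order, where segment $j$ has length $\ell_j$.

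Put $b_s=s^\alpha$. For a polynomial $\theta$, let $\phi_{s,j}(\theta)$ be the coefficient of $(t-k_s)^j$ in its expansion about $k_s$.

We define $S$ as a linear map $y\mapsto v$. The definition uses scalars $\nu(k)$ and polynomials $\theta_k$ of degree less than $r$, with $\theta_0=0$. They serve only to specify the gains, and (8) does not store them. For $k$ in cycle $s$, let
$$\nu(k)=\begin{cases}
y(k),&\text{at a refresh step},\\
y(k)-b_s^{\,1-\ell_j}\phi_{s,j}(\theta_{k-1}),&\text{at the first step of segment }j,\\
y(k)+b_s\,\nu(k-1),&\text{at the other steps of a segment},
\end{cases} \tag{9}$$
$$v(k)=\theta_{k-1}(k)+\nu(k),\qquad\theta_k=\theta_{k-1}+\nu(k)\,\pi_k, \tag{10}$$
where
$$\pi_k(t)=\begin{cases}
\prod_{p=1}^{r-1}\dfrac{t-k+p}{p},&\text{at a refresh step},\\[4pt]
(t-k_s)^j,&\text{at the last step of segment }j,\\
0,&\text{otherwise}.
\end{cases}$$
In a segment of length one, the only step is both first and last. The value $v(k)$ equals $y(k)$ plus a linear function of earlier inputs. So $S$ is lower triangular with unit diagonal.

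**Lemma 4.** *The matrix defined by (9) and (10) satisfies $S_{kl}=0$ for $k-l>m+\ell_0-1$.*

**Proof.** Let $k$ be the last step of segment $j$ in cycle $s$, and let $\theta$ be the polynomial at the start of this segment. Unrolling (9) gives
$$\nu(k)=\sum_{p=0}^{\ell_j-1}b_s^{\,p}\,y(k-p)-\phi_{s,j}(\theta).$$
Therefore
$$\phi_{s,j}(\theta_k)=\sum_{p=0}^{\ell_j-1}b_s^{\,p}\,y(k-p), \tag{11}$$
and the other coefficients about $k_s$ are unchanged. The segment thus overwrites one coefficient by the number whose base-$b_s$ digits are the inputs. With zero input it deletes that coefficient. A refresh step with zero input leaves the polynomial unchanged.

Column $l$ of $S$ is the response to a unit impulse at time $l$. Suppose $l$ lies in segment $j$ of cycle $s$. The remaining segments of this cycle delete the coefficients of degrees $j+1,\dots,r-1$, which leaves a polynomial of degree at most $j$. The degree does not depend on the expansion point. So segments $0,\dots,j$ of cycle $s+1$ reduce the polynomial to zero. The last of these segments ends no later than $l+(\ell_j-1)+m$, and $\ell_j\le\ell_0$. All later values of $\nu$ and $v$ vanish.

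If $l$ is a refresh step, the $r$ segments of the same cycle reduce the polynomial to zero by time $l+m-1$. Again all later outputs vanish. $\blacksquare$

**Theorem 3.** *Under Assumptions 1 and 2, let $\alpha>0$ and the integer $r\ge1$ satisfy*
$$m+\ell_0\le\gamma-r+2 . \tag{12}$$
*This holds in particular if*
$$\gamma\ge3r-1+\frac{r(r+3)}{2\alpha}. \tag{13}$$
*Then (8), with $n=\gamma-r$ and $S$ given by (9) and (10), uses $\gamma-r+1$ states per inverter and achieves*
$$\limsup_{k\to\infty}\|e(k)\|/k^\alpha\le C\kappa,$$
*where $C$ depends only on $r$ and $\alpha$. Without an attack, $e(k)\to0$ exponentially.*

**Proof.** Using $\lceil t\rceil\le t+1$ gives $m+\ell_0\le2r+1+r(r+3)/(2\alpha)$, so (13) implies (12). Condition (12) gives $n\ge1$, and by Lemma 4 it gives (7).

By Lemma 3, feeding the closed-loop sequence $y$ into (9) and (10) produces $v=\nabla^n\Delta$. Assumption 2 gives
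$$|\nabla^rv(k)|=|\nabla^\gamma\Delta(k)|\le\kappa\qquad(k>\gamma).$$
By repeated summation, for all sufficiently large $k$,
$$|\nabla^pv(k)|\le2\kappa\,k^{r-p},\qquad0\le p\le r . \tag{14}$$
Fix a large $s$. We bound $y$ on the window $k_s<k\le k_{s+1}$. All constants below depend only on $r$ and $\alpha$.

*Step 1: the refresh steps interpolate.* At a refresh step $k$, we have $\pi_k(k)=1$, and $\pi_k$ vanishes at $k-1,\dots,k-r+1$. So the update makes $\theta_k(k)=v(k)$ and preserves the values at those earlier times. Hence $\theta_{k_s}$ interpolates $v$ at $k_s-r+1,\dots,k_s$, whatever happened in earlier cycles.

Newton's formula gives
$$\theta_{k_s}(k_s+t)=\sum_{p=0}^{r-1}\nabla^pv(k_s)\binom{t+p-1}{p}.$$
Only terms with $p\ge j$ contribute to the coefficient of $t^j$. By (14) and $k_s\le ms$,
$$|\phi_{s,j}(\theta_{k_s})|\le C\kappa\,s^{r-j}. \tag{15}$$

*Step 2: the scalars $\nu$ are bounded.* The sequence $w(k)=v(k)-\theta_{k_s}(k)$ vanishes at the $r$ interpolation points and satisfies $|\nabla^rw|\le\kappa$ on the window. The window has $m$ steps, so $|w(k)|\le C\kappa$ there. By (10),
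$$\nu(k)=w(k)-\sum_{k_s<l<k}\nu(l)\,\pi_l(k).$$
The numbers $\pi_l(k)$ in this sum are bounded by a constant, since they depend only on positions within the window. Induction over the $m$ steps gives $|\nu(k)|\le C\kappa$.

*Step 3: the digits fit the error budget.* At a refresh step, $y(k)=\nu(k)$. At a step of a segment other than the first,
$$|y(k)|=|\nu(k)-b_s\nu(k-1)|\le C\kappa\,s^\alpha .$$
At the first step of segment $j$, the earlier segments of the cycle have changed only coefficients other than the $j$-th. So $\phi_{s,j}(\theta_{k-1})=\phi_{s,j}(\theta_{k_s})$. By (9), (15) and $\alpha\ell_j\ge r-j$,
$$|y(k)|\le C\kappa+C\kappa\,s^{\alpha(1-\ell_j)+r-j}\le C\kappa\,s^\alpha .$$

The windows cover all large times, and $s\le k$ on each. Since $e=y+(\hat x-x^*)$ and $\hat x\to x^*$, the error bound follows. If $\Delta=0$, then $Sy=0$. So $y(k)=0$ and $e(k)=\hat x(k)-x^*$ for all $k\ge1$. $\blacksquare$

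**Remark 3.** The design does not need exact measurements. Bounded sensor noise $\omega$ replaces $\Delta$ by $\Delta+\nabla\omega$ in the equation for the measured setpoint. Bounded additive rounding errors in the updates of $\Lambda$ and $z$ add a bounded sequence to $v$. In both cases $\nabla^rv$ stays bounded, so the proof still gives rate $\alpha$. The gains grow polynomially, however, and we claim no robustness to errors in the gains or to unmodeled dynamics.

### C. The Square-Root Law

**Theorem 4.** *Under Assumptions 1 and 2, the following hold for the model (1) and the strategies of Definition 1.*

*(i) $M^*(0)=N\gamma$.*

*(ii) For every $\alpha>0$,*
$$\gamma-\sqrt{2\alpha\gamma}\ \le\ \frac{M^*(\alpha)}N\ \le\ \gamma-\sqrt{2\alpha\gamma}+3\alpha+\frac72 .$$
*A fully distributed linear strategy meets the upper bound.*

*(iii) Let $r\ge1$ be an integer with $\gamma>3r+2$. Let $E(\gamma,r)$ be the infimum of the rates achievable with memory $N(\gamma-r)$. Then*
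$$\frac{r(r+1)}{2(\gamma+1)}\le E(\gamma,r)\le\frac{(r+1)(r+4)}{2(\gamma-3r-2)} .$$
*In particular, $E(\gamma,r)=(1+o(1))\,r^2/(2\gamma)$ as $r\to\infty$ and $r/\gamma\to0$, uniformly over all networks.*

**Proof.** Part (i) follows from Theorem 1 and from Theorem 2 with $\alpha=0$.

For the lower bound in (ii), suppose rate $\alpha$ is achieved with $\rho=\gamma-M/N>0$. By Theorem 1 and $\rho\le\gamma$,
$$\alpha\ge\frac{\rho(\rho+1)}{2(\gamma+1)}\ge\frac{\rho^2}{2\gamma}.$$

For the upper bound, let $r=\lfloor\sqrt{2\alpha\gamma}-3\alpha-3/2\rfloor$. If $r\le0$, the claimed bound exceeds $\gamma$, and (6) with $q=\gamma$ suffices. If $r\ge1$, then
$$3r+\frac{r(r+3)}{2\alpha}=\frac{r(r+3+6\alpha)}{2\alpha}\le\frac{(r+3\alpha+3/2)^2}{2\alpha}\le\gamma .$$
So Theorem 3 applies, with $\gamma-r+1<\gamma-\sqrt{2\alpha\gamma}+3\alpha+7/2$ states per inverter.

In (iii), the lower bound is Theorem 1. For the upper bound, apply Theorem 3 with $r+1$ in place of $r$, and choose $\alpha$ so that (13) holds with equality. $\blacksquare$

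## VII. Validation and Results

Both case studies are exact calculations for the model (1).

### A. Case Study I: One State against Quadratic Attacks

The simulations in [1] use quadratic attacks, for which $\gamma=2$. Consider one pinned inverter. It knows $x^*$, so we can set $\hat x\equiv x^*$ and omit that state.

For this small case the schedule can be shortened by leaving out the refresh step. Let $b_s=\sqrt s$ and $v(0)=0$. Define $S$ by
$$v(2s-1)=y(2s-1)+(1-1/b_s)\,v(2s-2),\qquad v(2s)=y(2s)+b_s\,y(2s-1).$$
This matrix satisfies (7) with $n=1$, so (8) has a single state. By Lemma 3, $v=\nabla\Delta$. Solving for $e=y$ gives
$$e(2s-1)=\nabla^2\Delta(2s-1)+\frac{\nabla\Delta(2s-2)}{\sqrt s},$$
$$e(2s)=\nabla^2\Delta(2s)+(1-\sqrt s)\,\nabla^2\Delta(2s-1).$$

The error is therefore $O(\sqrt k)$ for every admissible attack. By Theorem 2, no uniformly Lipschitz one-state strategy has a rate below $1$. By Theorem 1, no one-state strategy of Definition 1 has a rate below $1/3$.

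For $\Delta(t)=t^2/2$ and $s\ge2$, the errors are $e(2s-1)=1+(2s-5/2)/\sqrt s$ and $e(2s)=2-\sqrt s$. Near $k=10^4$ the peak is about $142$. The one-state strategy (6) has error $k-1/2\approx10^4$.

### B. Case Study II: Attacks of High Order

The table lists the number of states per inverter when all inverters have the same memory.

| $\gamma$ | $\alpha$ | Necessary (Theorem 1) | Sufficient (condition (12)) | Optimum at bounded gain (Theorem 2) |
|---|---|---|---|---|
| 20 | 1 | 14 | 17 | 19 |
| 100 | 1/2 | 91 | 94 | 100 |
| 100 | 1 | 87 | 90 | 99 |
| 1000 | 1 | 956 | 960 | 999 |

For fixed $\alpha>0$, the gap between the necessary and sufficient counts stays bounded. The advantage over bounded gains grows like $\sqrt\gamma$.

## VIII. Conclusion

In the sampled setpoint model, a strategy with continuous maps needs $\gamma$ states per inverter, on average, to keep the error bounded under all attacks with a bounded $\gamma$-th derivative. Thus the state count used in [1] cannot be lowered in this model by nonlinearity, growing gains or centralization. If the error may grow like $k^\alpha$, the least memory per inverter is $\gamma-\sqrt{2\alpha\gamma}+O(1+\alpha)$, and a fully distributed linear strategy attains it.

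The exact rate for a small fixed deficit remains open. For one inverter with one state and $\gamma=2$, it lies between $1/3$ and $1/2$.

## References

[1] Y. Wang, M. Rajabinezhad, and S. Zuo, "Secondary defense strategies of AC microgrids against generally unbounded attacks," arXiv:2309.17253, 2023.

[2] S. Zuo, O. A. Beg, F. L. Lewis, and A. Davoudi, "Resilient networked AC microgrids under unbounded cyber attacks," *IEEE Trans. Smart Grid*, vol. 11, no. 5, 2020.

[3] M. Rajabinezhad et al., "Lyapunov-based resilient secondary synchronization strategy of AC microgrids under exponentially energy-unbounded FDI attacks," arXiv:2501.00480.

[4] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, no. 5, 1976.

[5] E. D. Sontag, "Adaptation and regulation with signal detection implies internal model," *Syst. Control Lett.*, vol. 50, 2003.

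[6] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," arXiv:2407.08037.

[7] V. Natarajan and G. Weiss, "Minimal order controllers for output regulation of nonlinear systems," arXiv:1901.01389.

[8] P. Laakkonen and L. Paunonen, "Reduced order internal models in the frequency domain," arXiv:1610.05517.

[9] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794.

[10] F. Chen, "Order-adaptive distributed integral control," arXiv:2609.00688, 2026.

[11] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[12] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, no. 11, 1985.

[13] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

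[14] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, 2003.

[15] B. Klartag, "Convex geometry and waist inequalities," *Geom. Funct. Anal.*, vol. 27, 2017; arXiv:1608.04121.

[16] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.
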